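\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\im}{\mathrm i}
\newcommand{\df}{\,\mathrm d}
\newcommand{\vp}{\varphi}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of Boundary Observability for a Weakly Degenerate
Kolmogorov Equation in a Cylindrical Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the equation
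$\partial_t\vp-x_2\partial_{x_1}\vp-\partial_{x_2}(x_2^\alpha\partial_{x_2}\vp)=0$
on $\T\times(0,1)$, with $\alpha\in(0,1)$ and Dirichlet boundary conditions.
Yang, Gu, Zhou and Shokor proved that its final state is observable, in any
positive time, from the normal derivative on $\T\times\{1\}$. We give a short
proof of their theorem without Carleman estimates or Hardy inequalities. Two
integrations from the observed boundary turn the equation for each Fourier
mode into a Volterra equation. We iterate it and average the iterates in time
against the semigroup. An elementary resolvent bound shows that the resulting
series converges to the final state, with a bound independent of the mode.

\vspace{3mm}
\noindent\textbf{Keywords:} Boundary observability, Degenerate Kolmogorov
equation, Volterra equation, Resolvent estimate, Gevrey cut-off.
\end{abstract}

\section{Introduction}

Observability of uniformly parabolic equations is classically proved by the
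moment method \cite{FR} or by Carleman estimates \cite{FI,LR}. With suitable
weights and Hardy inequalities, the second method also covers diffusion
coefficients that vanish at the boundary \cite{CMV}.

Kolmogorov-type equations are degenerate in another way: one variable is
transported but not diffused. The usual approach expands the solution in a
Fourier series in that variable, bounds the observation cost of each mode by a
Carleman estimate, and compares this cost with the decay of the mode
\cite{Beauchard,DR}.

The equation studied here has both degeneracies. Write $\T=\R/(2\pi\Z)$,
$\Lambda=(0,1)$ and $\Omega=\T_{x_1}\times\Lambda_{x_2}$. Throughout the paper
$T>0$ and $\alpha\in(0,1)$. Given $\vp^0\in L^2(\Omega)$, let $\vp$ be the mild
solution of
\begin{equation}\label{eq:main}
\begin{cases}
\partial_t\vp-x_2\partial_{x_1}\vp
-\partial_{x_2}\left(x_2^\alpha\partial_{x_2}\vp\right)=0,
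&\text{in }\Omega\times(0,T),\\
\vp=0,&\text{on }\partial\Omega\times(0,T),\\
\vp(0)=\vp^0,&\text{in }\Omega.
\end{cases}
\end{equation}
Yang, Gu, Zhou and Shokor \cite[Theorem 4.4]{YGZS} proved that
\begin{equation}\label{eq:obs}
\|\vp(T)\|_{L^2(\Omega)}^2\le\mathcal M(T,\alpha)
\int_0^T\|\partial_{x_2}\vp(\cdot,1,t)\|_{L^2(\T)}^2\df t .
\end{equation}
Their proof, the only one we know of, follows the usual approach. It requires
a Carleman estimate with a weight adapted to the degeneracy, a Hardy inequality
to absorb a singular term, and a justification of the integrations by parts at
$x_2=0$. The decay of the nonzero modes is then deduced from a resolvent
estimate, and the zero mode is treated separately.

We prove \eqref{eq:obs} under the same hypotheses and keep only the resolvent
estimate from this list. Let $u$ be the $k$th Fourier mode and
$g(t)=\partial_{x_2}u(1,t)$. Integrating the equation twice from $x_2=1$ gives
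$u=-g\ell+Ku$, where $\ell$ is an explicit function of $x_2$ and $K$ is a
Volterra operator containing one time derivative. The semigroup property gives
$u(T)=Lu$, where $L$ is a time average against the semigroup. We show that
\begin{equation}\label{eq:formula}
u(T)=-\sum_{n=0}^\infty LK^n(g\ell).
\end{equation}
At time frequency $\tau$, with $M$ of size $|\tau|+|k|$, the powers of $K$
contribute a factor $e^{C\sqrt M}$, and $L$ contributes a factor
$e^{-cM^\theta}$ with $\theta>1/2$. The series is therefore bounded in terms of
$g$ alone, uniformly in $k\in\Z$.

The ingredients have earlier sources. Combining Gevrey regularity in time with
a Cauchy problem in the space variable is a classical way to construct boundary
controls; see Jones \cite{Jones}, Littman and Taylor \cite{LT}, and Guo and
Littman \cite{GL}. The closest work in method is the flatness approach of
Martin, Rosier and Rouchon \cite{MRR}, which treats one-dimensional weakly
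degenerate equations by Volterra iterates and an orthonormal eigenbasis. For
two-dimensional versions, see \cite{MRR2,CR}. Formula \eqref{eq:formula} can be
viewed as a dual form of that construction which needs no eigenfunctions.
The truncated sign multiplier in Lemma~\ref{lem:res} is standard for shear
flows (see \cite[Proposition 2.4]{CZG}), and our proof streamlines Step~3 of
the proof of \cite[Lemma 4.1]{YGZS}. Measuring distances in the variable
$x_2^{1-\alpha/2}$ removes the rescaling and the case distinction made there,
and we also keep the growth in $\tau$. The principle behind
Lemma~\ref{lem:avg}, that power decay of the resolvent gives Gevrey smoothing,
is found in Taylor's thesis \cite{Taylor}.

No result of \cite{YGZS} is used. We rely only on basic semigroup theory,
Fourier inversion, and the existence of Gevrey cut-off functions.

Section~\ref{S2} fixes the spaces and separates the variables.
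Section~\ref{S3} derives the Volterra equation and bounds its iterates.
Section~\ref{S4} contains the resolvent estimate and the proof of
\eqref{eq:obs}. The main results are Theorems~\ref{thm:mode}
and~\ref{thm:main}.

\section{Preliminaries}\label{S2}

This section recalls the functional setting of \eqref{eq:main}. Functions are
complex-valued. In one-dimensional computations we write $y=x_2$ and
$v'=\partial_yv$. The norms of $L^2(\Lambda)$ and $C(\overline\Lambda)$ are
$\|\cdot\|_2$ and $\|\cdot\|_\infty$, so that $\|v\|_2\le\|v\|_\infty$.

\subsection{Weighted Sobolev spaces}

Let $E$ and $V_0$ be the closures of $C_0^\infty(\Lambda)$ and
$C_0^\infty(\Omega)$ for the respective norms
\[
\|v\|_2+\|y^{\alpha/2}v'\|_2,\qquad
\|\psi\|_{L^2(\Omega)}+\|x_2^{\alpha/2}\partial_{x_2}\psi\|_{L^2(\Omega)}.
\]
Since $\|v'\|_{L^1(\Lambda)}\le(1-\alpha)^{-1/2}\|y^{\alpha/2}v'\|_2$, every
$v\in E$ is absolutely continuous on $\overline\Lambda$, with $v(0)=v(1)=0$.
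We equip
\[
D=\{v\in E\colon (y^\alpha v')'\in L^2(\Lambda)\}
\]
with the graph norm. For $v\in D$ we have $y^\alpha v'\in H^1(\Lambda)$. The
embedding $D\subset C(\overline\Lambda)$ and the functional $v\mapsto v'(1)$ on
$D$ are continuous.

\subsection{Separation of variables and mild solution}

For $k\in\Z$ and $\tau\in\R$, set
\[
\A_kv=-(y^\alpha v')'-\im kyv\quad(v\in D),\qquad
b_\tau(y)=\tau-ky,\qquad M_\tau=\|b_\tau\|_\infty\ge|\tau|.
\]
We do not display the dependence on $k$ of $b_\tau$, $M_\tau$, or of the
operators $K$, $J_\tau$, $L$, $F_\tau$ below. All constants are independent
of $k$.

If $v\in D$ and $m$ is real and absolutely continuous on $\overline\Lambda$,
one integration by parts gives
\begin{equation}\label{eq:ibp}
\int_\Lambda(\A_kv+\im\tau v)\,m\overline v\df y
=\int_\Lambda my^\alpha|v'|^2\df y
+\int_\Lambda y^\alpha m'v'\overline v\df y
+\im\int_\Lambda mb_\tau|v|^2\df y.
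\end{equation}
Taking $m=1$ and real parts, we get
\begin{equation}\label{eq:energy}
\|y^{\alpha/2}v'\|_2^2\le\|(\A_k+\im\tau)v\|_2\,\|v\|_2.
\end{equation}

The operator $\A_0$ is the nonnegative self-adjoint operator associated with
the form $\|y^{\alpha/2}v'\|_2^2$ on $E$, and $\A_k-\A_0$ is bounded and
skew-adjoint. A bounded perturbation of the generator of an analytic semigroup
again generates an analytic semigroup \cite[Section 3.2]{Pazy}. Hence
$S_k(t)=e^{-t\A_k}$ is analytic, and it is a contraction for $t\ge0$. In
particular,
\begin{equation}\label{eq:smooth}
S_k(\cdot)f\in C^\infty((0,\infty);D)\quad\text{for every }f\in L^2(\Lambda).
\end{equation}

Let $\A=-x_2\partial_{x_1}-\partial_{x_2}(x_2^\alpha\partial_{x_2})$, with
domain $D(\A)=\{\psi\in V_0\colon\A\psi\in L^2(\Omega)\}$. For
$\psi\in L^2(\Omega)$ put
$\wh\psi_k=(2\pi)^{-1/2}\int_\T\psi e^{-\im kx_1}\df x_1$. By Parseval's
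identity and density, $\psi\in V_0$ if and only if all $\wh\psi_k\in E$ and
$\sum_k\|y^{\alpha/2}\wh\psi_k'\|_2^2<\infty$. Also, the $k$th coefficient of
$\A\psi$ is $\A_k\wh\psi_k$ in the sense of distributions. In view of
\eqref{eq:energy}, it follows that $\psi\in D(\A)$ if and only if all
$\wh\psi_k\in D$ and $\sum_k\|\A_k\wh\psi_k\|_2^2<\infty$. Thus $\A$ is the
orthogonal sum of the $\A_k$, and $-\A$ generates the orthogonal sum of the
semigroups $S_k$. The mild solution $\vp(t)=e^{-t\A}\vp^0$ of \eqref{eq:main}
is therefore given by
\begin{equation}\label{eq:modes}
\wh\vp_k(t)=S_k(t)\wh\vp_k^0,\qquad k\in\Z.
\end{equation}

\section{Volterra estimate}\label{S3}

In this section we integrate the equation from the observed endpoint. For
$f\in C(\overline\Lambda)$, define
\[
\ell(y)=\int_y^1s^{-\alpha}\df s\le\frac1{1-\alpha},\qquad
(Jf)(y)=\int_y^1s^{-\alpha}\int_s^1f(r)\df r\df s.
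\]
The operator $J$ is bounded on $C(\overline\Lambda)$. Let
$X=C^\infty([T/2,T];C(\overline\Lambda))$, and define $K\colon X\to X$ by
\[
Kh=J(\partial_th-\im kyh).
\]

Let $u(t)=S_k(t)u^0$ with $u^0\in L^2(\Lambda)$, and put
$g(t)=\partial_yu(1,t)$. By \eqref{eq:smooth}, both $u$ and
$g\ell=g(t)\ell(y)$ belong to $X$. Integrating
$(y^\alpha u')'=\partial_tu-\im kyu$ twice from $y=1$, where $u=0$ and
$y^\alpha u'=g$, we obtain
\begin{equation}\label{eq:volterra}
u=-g\ell+Ku.
\end{equation}
On a single time frequency, $K$ acts by
\begin{equation}\label{eq:symbol}
K(e^{\im\tau t}f)=e^{\im\tau t}J_\tau f,\qquad
\text{where }J_\tau f=\im J(b_\tau f).
\end{equation}

\begin{lemma}\label{lem:volterra}
For all $k\in\Z$, $\tau\in\R$ and $f\in C(\overline\Lambda)$,
\[
\sum_{n=0}^\infty\|J_\tau^nf\|_\infty
\le e^{2\sqrt{M_\tau/(1-\alpha)}}\,\|f\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $p_n(y)=\ell(y)^n(1-y)^n/(n!)^2$. Since $\ell$ is decreasing and
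$\ell'=-y^{-\alpha}$,
\[
(Jp_n)(y)\le\frac1{(n!)^2}\int_y^1s^{-\alpha}\ell(s)^n\df s
\int_y^1(1-r)^n\df r=p_{n+1}(y).
\]
By induction, $|J_\tau^nf|\le M_\tau^n\,p_n\,\|f\|_\infty$. Now use
$\sum_nz^n/(n!)^2\le\big(\sum_nz^{n/2}/n!\big)^2=e^{2\sqrt z}$ with
$z=M_\tau/(1-\alpha)$.
\end{proof}

\section{Observability}\label{S4}

\subsection{A uniform resolvent estimate}

Set
\[
\kappa=1-\frac\alpha2,\qquad\beta=\frac{2-\alpha}{3-\alpha}.
\]
Both numbers lie in $(\frac12,1)$, and $2+1/\kappa=2/\beta$.

\begin{lemma}\label{lem:res}
Let $c_0=10^{-4}$. For all $k\in\Z$, $\tau\in\R$ and $v\in D$,
\[
\|(\A_k+\im\tau)v\|_2\ge c_0M_\tau^\beta\,\|v\|_2.
\]
\end{lemma}

\begin{proof}
We may assume that $M_\tau>0$ and $\|v\|_2=1$. Put
$\rho=\|(\A_k+\im\tau)v\|_2^{1/2}$. By \eqref{eq:energy},
$0<\|y^{\alpha/2}v'\|_2\le\rho$.

Let $y_0$ minimize $|b_\tau|$ on $[0,1]$. Since $b_\tau$ is affine,
$|b_\tau(y)|=|b_\tau(y_0)|+|k||y-y_0|$ on $[0,1]$. In particular
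$M_\tau\le|b_\tau(y_0)|+|k|$, and so
\begin{equation}\label{eq:b}
|b_\tau(y)|\ge M_\tau|y-y_0|\ge M_\tau|y^\kappa-y_0^\kappa|^{1/\kappa}.
\end{equation}
Define
\[
m(y)=\sgn b_\tau(y)\,\min\{1,\,16\rho|y^\kappa-y_0^\kappa|\},\qquad
I=\{y\in\Lambda\colon16\rho|y^\kappa-y_0^\kappa|<1\}.
\]
By \eqref{eq:b}, the sign of $b_\tau$ is constant on each side of $y_0$. Hence
$m$ is absolutely continuous, with $|m|\le1$ and $y^{\alpha/2}|m'|\le16\rho$.
The imaginary part of \eqref{eq:ibp} gives
\begin{equation}\label{eq:upper}
\int_\Lambda mb_\tau|v|^2\df y\le\rho^2+16\rho^2=17\rho^2.
\end{equation}

Next, $|v(y)|^2=-2\Real\int_y^1v'\overline v\df s\le2\rho y^{-\alpha/2}$. The
substitution $z=y^\kappa$ maps $I$ onto an interval of length at most
$1/(8\rho)$, so
\[
\int_I|v|^2\df y\le2\rho\int_Iy^{-\alpha/2}\df y\le\frac1{4\kappa}\le\frac12.
\]
Finally, $mb_\tau\ge0$ on $\Lambda$, and \eqref{eq:b} gives
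$mb_\tau\ge M_\tau(16\rho)^{-1/\kappa}$ outside $I$. Thus \eqref{eq:upper}
implies $\frac12M_\tau(16\rho)^{-1/\kappa}\le17\rho^2$. Therefore
$M_\tau\le34\cdot16^2\rho^{2/\beta}\le10^4\rho^{2/\beta}$, which proves the
lemma.
\end{proof}

Fix $\sigma\in(1,2\beta)$, for instance $\sigma=\beta+\frac12$, and put
$\theta=\beta/\sigma>\frac12$. Choose $\chi\in C_0^\infty(T/2,T)$ and
$B=B(T,\sigma)>0$ such that
\begin{equation}\label{eq:chi}
\chi\ge0,\qquad\int_\R\chi\df t=1,\qquad
\|\chi^{(j)}\|_{L^1(\R)}\le(Bj^\sigma)^j\quad(j\ge1).
\end{equation}
Such a Gevrey cut-off exists for every $\sigma>1$
\cite[Theorem 1.3.5]{Hormander}. Indeed, let $a_n=\varepsilon n^{-\sigma}$ with
$\sum_{n\ge1}a_n=T/4$, and take the infinite convolution of the densities
$a_n^{-1}\mathbf 1_{(0,a_n)}$, translated by $5T/8$. The derivative of the
$n$th factor is a measure of total variation $2/a_n$. Differentiating each of
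the first $j$ factors once gives \eqref{eq:chi} with $B=2/\varepsilon$.

For $h\in X$ and $f\in L^2(\Lambda)$, define
\[
Lh=\int_{T/2}^T\chi(t)S_k(T-t)h(t)\df t,\qquad
F_\tau f=\int_{T/2}^T\chi(t)e^{\im\tau t}S_k(T-t)f\df t.
\]

\begin{lemma}\label{lem:avg}
Let $c_1=(c_0/(eB))^{1/\sigma}$. For all $k\in\Z$, $\tau\in\R$ and
$f\in L^2(\Lambda)$,
\[
\|F_\tau f\|_2\le e^{1-c_1M_\tau^\theta}\,\|f\|_2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:smooth}, $w(t)=e^{\im\tau t}S_k(T-t)f$ is a smooth $D$-valued
function of $t<T$, and $\partial_tw=(\A_k+\im\tau)w$. Hence the vectors
$v_j=\int_{T/2}^T\chi^{(j)}w\df t$ belong to $D$, and an integration by parts
gives $(\A_k+\im\tau)v_j=-v_{j+1}$. Applying Lemma~\ref{lem:res} $j$ times and
then \eqref{eq:chi}, we find
\[
(c_0M_\tau^\beta)^j\|v_0\|_2\le\|v_j\|_2\le(Bj^\sigma)^j\|f\|_2,\qquad j\ge1.
\]
Take $j=\lfloor c_1M_\tau^\theta\rfloor$. If $j\ge1$, then
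$Bj^\sigma\le c_0M_\tau^\beta/e$, so $\|v_0\|_2\le e^{-j}\|f\|_2$. If $j=0$,
the same bound holds because $S_k$ is contractive. Since $v_0=F_\tau f$, the
lemma follows.
\end{proof}

\subsection{Observability}

\begin{theorem}\label{thm:mode}
Let $T>0$ and $\alpha\in(0,1)$. There is a constant $\mathcal C_{T,\alpha}>0$
such that, for every $k\in\Z$ and $u^0\in L^2(\Lambda)$, the function
$u(t)=S_k(t)u^0$ satisfies
\begin{equation}\label{eq:mode}
\|u(T)\|_2\le\mathcal C_{T,\alpha}\int_{T/2}^T|\partial_yu(1,t)|\df t.
\end{equation}
\end{theorem}

\begin{proof}
There are two steps.

\emph{Step 1}. We show that there is $C_1=C_1(T,\alpha)$ such that
\begin{equation}\label{eq:sum}
\sum_{n=0}^\infty\|LK^nh\|_2\le C_1\int_{T/2}^T\|h(t)\|_\infty\df t
\quad\text{for all }h\in X.
\end{equation}
Choose $\eta\in C_0^\infty(T/2,T)$ with $0\le\eta\le1$ and $\eta=1$ near
$\supp\chi$. By Fourier inversion,
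\[
\eta(t)h(t)=\int_\R e^{\im\tau t}f_\tau\df\tau,\qquad
f_\tau=\frac1{2\pi}\int_{T/2}^Te^{-\im\tau t}\eta(t)h(t)\df t
\in C(\overline\Lambda).
\]
The norm $\|f_\tau\|_\infty$ is at most $\int_{T/2}^T\|h(t)\|_\infty\df t$. It
also decays faster than any power of $|\tau|$, so $K^n$ and $L$ may be applied
under the integral in $\tau$. As $K$ is local in time, $K^nh=K^n(\eta h)$ on
$\supp\chi$. Therefore \eqref{eq:symbol} gives
\[
LK^nh=\int_\R F_\tau J_\tau^nf_\tau\df\tau.
\]
By Lemmas~\ref{lem:volterra} and~\ref{lem:avg},
\[
\sum_{n=0}^\infty\|LK^nh\|_2\le\int_\R
\exp\Big(1+2\sqrt{M_\tau/(1-\alpha)}-c_1M_\tau^\theta\Big)
\|f_\tau\|_\infty\df\tau.
\]
Because $\theta>\frac12$, the number
\[
c_2=\sup_{M\ge0}\Big(1+2\sqrt{M/(1-\alpha)}-\frac{c_1}2M^\theta\Big)
\]
is finite. Since $M_\tau\ge|\tau|$, we obtain \eqref{eq:sum} with
$C_1=e^{c_2}\int_\R e^{-c_1|\tau|^\theta/2}\df\tau$, which does not depend
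on $k$.

\emph{Step 2}. We have $Lu=u(T)$, because $S_k(T-t)u(t)=u(T)$ and
$\int\chi\df t=1$. Iterating \eqref{eq:volterra} $N$ times and applying $L$
yields
\[
u(T)=-\sum_{n=0}^{N-1}LK^n(g\ell)+LK^Nu.
\]
By \eqref{eq:sum} with $h=u$, the last term tends to zero as $N\to\infty$.
This proves \eqref{eq:formula}. Now \eqref{eq:sum} with $h=g\ell$ gives
\eqref{eq:mode}, with $\mathcal C_{T,\alpha}=C_1/(1-\alpha)$.
\end{proof}

As in \cite{YGZS}, the observation for $L^2$ initial data is defined by
\[
\int_0^T\|\partial_{x_2}\vp(\cdot,1,t)\|_{L^2(\T)}^2\df t
:=\sum_{k\in\Z}\int_0^T|\partial_{x_2}\wh\vp_k(1,t)|^2\df t\in[0,+\infty].
\]
If the sum is finite, the Fourier series of the normal derivative converges in
$L^2(\T\times(0,T))$, and this definition is Parseval's identity for its limit.

\begin{theorem}\label{thm:main}
Let $T>0$ and $\alpha\in(0,1)$. There is a constant $\mathcal M(T,\alpha)>0$
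such that, for every $\vp^0\in L^2(\Omega)$, the mild solution of
\eqref{eq:main} satisfies
\[
\|\vp(T)\|_{L^2(\Omega)}^2\le\mathcal M(T,\alpha)
\int_0^T\|\partial_{x_2}\vp(\cdot,1,t)\|_{L^2(\T)}^2\df t.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:modes}, Theorem~\ref{thm:mode} and the Cauchy--Schwarz inequality,
\[
\|\vp(T)\|_{L^2(\Omega)}^2=\sum_{k\in\Z}\|\wh\vp_k(T)\|_2^2
\le\frac T2\,\mathcal C_{T,\alpha}^2
\sum_{k\in\Z}\int_0^T|\partial_{x_2}\wh\vp_k(1,t)|^2\df t.
\qedhere
\]
\end{proof}

\begin{remark}
(1) The constants give a bound on the cost in small time. In the construction
of $\chi$, the number $B$ is proportional to $1/T$. Hence $c_1$ is proportional
to $T^{1/\sigma}$, so that $c_2\le1+CT^{-1/(2\beta-\sigma)}$ and
$C_1\le CT^{-1/\beta}e^{c_2}$, with $C=C(\alpha,\sigma)$. We may take $\sigma$
arbitrarily close to $1$. Thus, for each
$\mu>\frac1{2\beta-1}=\frac{3-\alpha}{1-\alpha}$, Theorem~\ref{thm:main} holds
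for $0<T\le1$ with $\mathcal M(T,\alpha)=\exp(C_{\alpha,\mu}T^{-\mu})$.

(2) The proof also applies to the drift $x_2^\gamma\partial_{x_1}$ when
$1\le\gamma<2-\alpha$. Replace $ky$ by $ky^\gamma$ throughout. Then $b_\tau$ is
affine in $y^\gamma$, and \eqref{eq:b} becomes
\[
|b_\tau(y)|\ge M_\tau|y^\gamma-y_0^\gamma|
\ge M_\tau|y^\kappa-y_0^\kappa|^{\gamma/\kappa}.
\]
Lemma~\ref{lem:res} follows with
$\beta=\frac{2-\alpha}{2+\gamma-\alpha}>\frac12$, and nothing else changes.
The case $\gamma=2$, left open in \cite{YGZS}, is outside this range and is
not settled here.
\end{remark}

\end{document}
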